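# Sharp speed limits for integral action along curved loss valleys

Claude

*Autonomous unpublished manuscript*

**Once an overparameterized model fits its data, training continues along a curved valley of interpolating solutions, driven by a regularizer of small strength $\epsilon$. Gradient descent spends about $1/\epsilon$ steps in this phase. Here we determine how fast a time-invariant linear feedback of the gradient can be. We consider least-squares losses whose residual map has $r\ge2$ bounded derivatives and a uniformly full-rank Jacobian, and we start near the valley. For every $m\le 2r-1$, an explicit controller of order $m$ reproduces projected gradient descent on the valley with a step of order $\epsilon^{1/m}$. No convexity is needed, and the constants are dimension-free. Conversely, among controllers of order $m$ that tolerate gradient errors of a small fixed fraction of $\epsilon$, the best worst-case settling time is of order $\epsilon^{-1/\min\{m,2r-1\}}$. Our third-order controller is a proportional-integral-derivative (PID) optimizer. It therefore beats momentum, and on twice-differentiable models its exponent $1/3$ is optimal among such controllers of all orders. On analytic models, a controller of order $O(\log(1/\epsilon))$ needs only polylogarithmically many steps.**

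Gradient descent, momentum and their extensions with more memory all pass the gradient through a fixed linear filter, and can be studied as feedback controllers [1,2]. Chen et al. [3] asked whether control design can improve deep learning optimizers, and added integral action to momentum to obtain the PID accelerated optimizer (PIDAO). On a two-dimensional quadratic saddle of curvature $-\epsilon$, they report a continuous-time escape in $\epsilon^{-1/3}$, against $\epsilon^{-1/2}$ for momentum, up to logarithms. Their convergence theorems do not establish a comparable gain on nonlinear losses.

In deep learning, flat directions are curved. The interpolating parameters typically form a manifold [4]. With weight decay $\epsilon$, gradient flow reaches this valley and then follows a Riemannian gradient flow along it on the time scale $1/\epsilon$ [5], which is one explanation of delayed generalization, or grokking [6]. Critically damped momentum gives a quadratic speed-up on a quadratic approximation of this phase [7]. Momentum also accelerates noise-driven drift along the valley [8], and amplifying slow gradient components shortens grokking in experiments [9]. This leads to our question: how much faster can linear feedback move along a curved valley?

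In this paper, we show that the answer depends on two numbers, the order of the controller and the smoothness of the model. Each additional integrator improves the exponent until the order reaches $2r-1$. Beyond that point, ripples in the valley limit every linear controller that tolerates small gradient errors.

The closest result is due to Arjevani, Shalev-Shwartz and Shamir [10]. For quadratics of condition number $\kappa$, they proved a lower bound $\kappa^{1/m}$ for stationary methods of order $m$, and attained $\kappa^{1/3}$ under a large spectral gap. Linearization transfers such a rate only to a neighborhood of a minimizer, which may shrink with $\epsilon$. Our results cover the whole nonlinear journey and identify a second barrier that quadratics cannot show. A separate line of work alternates long and short steps, from the ravine method [11] to recent cyclical and adaptive schemes [12–15]. Those methods can achieve logarithmic dependence on the conditioning, but they are not time-invariant linear feedback laws, and we do not improve their oracle complexity.

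## Results

We minimize
$$f(x)=\tfrac12\|F(x)\|^2+\epsilon h(x),\qquad x\in\mathbb R^n, \tag{1}$$
where $F$ is the vector of training residuals and $h$ is a regularizer. The valley is $\mathcal M=\{F=0\}$. Let $J=F'$ and
$$A=JJ^\top,\quad \Pi=I-J^\top A^{-1}J,\quad u=\Pi\nabla h,\quad \lambda=A^{-1}J\nabla h,\quad w=F+\epsilon\lambda .$$
The gradient then splits orthogonally as
$$\nabla f=J^\top w+\epsilon u. \tag{2}$$
On $\mathcal M$, the field $u$ is the Riemannian gradient of $h$.

We fix a region $U\subset\mathbb R^n$. Condition $\mathcal V_r$ means that, within distance $1/M$ of $U$:

- $bI\preceq A\preceq LI$, with $b>0$;
- $F\in C^r$, and $\|F^{(j)}\|\le M$ for $1\le j\le r$;
- $h\in C^2$, and $\|\nabla h\|,\|\nabla^2h\|\le M$.

Condition $\mathcal V_{\rm an}$ replaces the second item by $\|F^{(j)}\|\le j!M^j$ for all $j\ge1$. Derivatives are measured in operator norm.

### Problem setup: cascades of leaky integrators

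The optimizer receives $g_t=\nabla f(x_t)+e_t$, where $\|e_t\|\le\theta\epsilon$ and $0\le\theta\le1$. Exact gradients correspond to $\theta=0$. Let $q$ be the delay operator, $(qg)_t=g_{t-1}$, with $g_t=0$ for $t<0$.

A *linear controller* is a rule $x_t=x_0-\sum_{j\ge1}G_jg_{t-j}$ with real coefficients, which may depend on $\epsilon$. It has *order at most $m$* if $G(q)=\sum G_jq^j$ is a ratio of polynomials of degree at most $m$. Gradient descent has order one. The heavy-ball and Nesterov methods with constant parameters have order two.

We use the controller of order $m=k+1$ given by
$$x_{t+1}=x_t-\eta\,(Ng)_t,\qquad N(q)=\prod_{j=1}^{k}\frac{1-\gamma_jq}{1-\rho_jq},\qquad \tau:=\epsilon\eta N(1). \tag{3}$$
Each factor is a leaky proportional-integral block, known as a lag compensator [16], and stores one vector.

Take $k=2$, $\gamma_j=\gamma=1-\alpha$ and $\rho_j=\rho=1-\omega$, and write $v_t=x_{t+1}-x_t$. Then (3) is equivalent to
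$$v_t-v_{t-1}+av_t+k_pg_t+k_i\sum_{j\le t}(g_j+cv_{j-1})+k_d(g_t-g_{t-1})=0,$$
with $a=\rho^{-2}-1$, $(k_p,k_i,k_d)=\eta\rho^{-2}(2\alpha\gamma,\alpha^2,\gamma^2)$ and $c=\omega^2/(\eta\alpha^2)$. This is a discretization of the Enhanced PIDAO of [3, Eq. (4)].

The controller is switched on at a point satisfying
$$x_0\in U,\qquad \|\nabla f(x_0)\|\le2M\epsilon. \tag{4}$$
Every point of $\mathcal M\cap U$ qualifies. A gradient step of size $1/L$ sends $w$ to $(I-A/L)w+O(\|w\|^2+\epsilon^2)$. Hence $O(\log(1/\epsilon))$ such steps reach (4) from any point well inside $U$ whose residual is below a fixed threshold.

### Integral action reproduces projected gradient descent

Across the valley, feedback removes the gradient before the integrators can accumulate it. Along the valley, the gradient is small and persistent, so it receives the full gain $N(1)$. The danger is that curvature turns the first kind of gradient into the second, which is then amplified by almost $1/\epsilon$.

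Theorem 1 in Methods controls this effect. For any small tolerance $\delta$, and for as long as the iterates remain in $U$,
$$\begin{aligned}\|x_{t+1}-x_t+\tau u(x_t)\|&\le C\tau\big(\delta\|u(x_t)\|+\theta+e^{-\tau t/(4\delta)}\big),\\ \|w(x_t)\|&\le C\sqrt\epsilon\,\big(\|u(x_t)\|+\theta+e^{-\tau t/(4\delta)}\big),\end{aligned} \tag{5}$$
with $\tau$ of order $\epsilon^{1/m}$, provided $m\le2r-1$. The controller thus takes projected gradient steps without computing a projection. The data loss stays $O(\epsilon)$ throughout.

### Roughness limits every linear controller

A $C^r$ valley may contain ripples of length $d$, height $d^r$ and slope $d^{r-1}$. An iterate that lands on one feels a force $d^{2r-1}$ along the valley. When the steps have length $d$, this force competes with the regularizer once $d^{2r-1}\approx\epsilon$. Theorem 2 turns this observation into a lower bound that matches Theorem 1. It holds in three dimensions, with ordinary weight decay, and for controllers with unlimited memory.

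### Analytic valleys are crossed in polylogarithmic time

For analytic models, Theorem 3 gives (5) with $1/\tau=O(\log^{17}(1/\epsilon))$. The controller has $O(\log(1/\epsilon))$ poles in arithmetic progression. With this spacing, the slowly varying sequences produced by the filter are stable under multiplication, up to polynomial factors in the order. This lets us pass them through the Taylor series of the model.

### Consequences for training

Corollary 1 shows that the iterates follow the flow $\dot X=-u(X)$, so acceleration preserves the solution that slow training selects. Suppose this flow converges to a nondegenerate minimizer on the valley. With exact gradients, the PID optimizer then reaches accuracy $\varepsilon'$ in $O(\epsilon^{-1/3}\log(1/\varepsilon'))$ steps, from a starting distance that does not shrink with $\epsilon$. Proposition 1 extends the tracking estimate to mini-batches taken in any order within each epoch.

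## Discussion

Table 1 summarizes the results. They give a precise sense in which the integral term proposed in [3] accelerates training, and they single out PID as the lowest-order controller that is optimal on twice-differentiable models.

**Table 1 | Steps needed to travel along a valley**

| Controller | Order | Model | Steps |
|---|---|---|---|
| Gradient descent | 1 | $C^2$ | $\Theta(\epsilon^{-1})$ |
| Best momentum method | 2 | $C^2$ | $\Theta(\epsilon^{-1/2})$ |
| PID | 3 | $C^2$ | $\Theta(\epsilon^{-1/3})$ |
| Best linear controller | $m$ | $C^r$ | $\Theta(\epsilon^{-1/\min\{m,2r-1\}})$ |
| Cascade (3) | $O(\log(1/\epsilon))$ | analytic | $O(\log^{17}(1/\epsilon))$ |

Several limitations remain. The analysis requires a square loss, a full-rank Jacobian and a start near the valley. The gains are conservative and have not been tested in experiments. The lower bounds assume tolerance of errors of size $\theta\epsilon$ for a fixed $\theta>0$, which our controllers have when $\theta$ is small. We do not know whether the roughness bound persists for $\theta=0$. The exponent 17 has not been optimized.

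## Methods

### Acceleration under finite smoothness

**Theorem 1.** Assume $\mathcal V_r$ with $r\ge2$, and let $1\le m\le2r-1$. There are $\delta_0,C>0$, depending only on $m,b,L,M$, with the following property. For $0<\delta\le\delta_0$ and $0<\epsilon\le3^{-m}b\delta$, use (3) with $k=m-1$ and
$$\eta=1/L,\quad\alpha=3^{-m}\eta b,\quad\omega=(\eta\alpha^{k}\epsilon/\delta)^{1/m},\quad\gamma_j=1-\alpha,\quad\rho_j=1-\omega .$$
Then $\tau=\delta\omega$. From any start satisfying (4), the estimates (5) hold whenever $x_0,\dots,x_t\in U$.

The proof is in Supplementary Information (SI) Sections A and B.

### Matching lower bounds

Let $\mathcal T_r$ be the family of problems on $\mathbb R^3$ with
$$F(x)=x^{(3)}-\phi(x^{(1)},x^{(2)}),\qquad h(x)=\tfrac12\|x\|^2,\qquad x_0=(1,0,0).$$
Here $\phi$ is smooth, $\phi(1,0)=0$, and $\|\phi^{(j)}\|\le1/30$ for $0\le j\le r$. The minimizers lie within $1/30$ of the origin. A controller *settles in $T$ steps* if $\|x_t\|\le1/4$ for all $t\ge T$, all problems in $\mathcal T_r$ and all errors $\|e_t\|\le\theta\epsilon$.

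**Theorem 2.** For each $r\ge2$ there are $c_r,C_r,\theta_r>0$ such that the following hold for $0<\theta\le1$.

1. Any linear controller, of finite or infinite order, that settles in $T$ steps has $T\ge c_r\theta^2\epsilon^{-1/(2r-1)}$.
2. If its order is at most $m$, then also $T\ge\frac3{16}\epsilon^{-1/m}$.
3. If $\theta\le\theta_r$ and $\epsilon$ is small, a controller (3) of order $\min\{m,2r-1\}$ settles in $C_r\epsilon^{-1/\min\{m,2r-1\}}$ steps.

The proof is in SI Section C. Part 2 adapts the polynomial argument of [10], and Part 1 uses a resisting oracle in the sense of [17].

### Acceleration for analytic models

**Theorem 3.** Assume $\mathcal V_{\rm an}$. There are $\delta_0,C>0$, depending only on $b,L,M$, such that the following holds for $0<\delta\le\delta_0$ and all sufficiently small $\epsilon$. Let $\eta=1/L$, and let $k$ be the largest integer with $k^{17}\epsilon\eta\binom{2k}{k}\le\delta$. Use (3) with
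$$\omega=\omega_0k^{-4},\quad\omega_0=(\eta b/16)^2,\quad\rho_j=1-j\omega,\quad\gamma_j=1-(k+j)\omega .$$
Then $k\asymp\log(1/\epsilon)$ and $\tau\asymp\delta k^{-17}$. From any start satisfying (4), the estimates (5) hold whenever $x_0,\dots,x_t\in U$.

The proof is in SI Section D.

### Tracking, convergence and mini-batches

**Corollary 1.** In the setting of Theorem 1 or 3, let $X(s)$ solve $\dot X=-u(X)$ on $\mathcal M$ and keep a positive distance from the complement of $U$. Let $\|x_0-X(0)\|\le\delta$.

1. For each $S$, if $\delta$ and $\theta$ are small, then $\|x_t-X(\tau t)\|\le C_S(\delta+\theta)$ for $t\le S/\tau$.
2. Suppose that $\theta=0$ and $X(s)\to x^\star$, where the Riemannian Hessian of $h|_{\mathcal M}$ is at least $\mu>0$. For small $\delta$ and then small $\epsilon$, the iterates converge to a strict local minimizer $x^\star_\epsilon$ of $f$ near $x^\star$. Moreover $\|x_t-x^\star_\epsilon\|\le C'e^{-\mu\tau t/2}$, with $C'$ independent of $\epsilon$.

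**Proposition 1.** Let $g_t=J(x_t)^\top S_tF(x_t)+\epsilon\nabla h(x_t)$, where the $S_t$ are nonnegative diagonal matrices that sum to $n_eI$ over each epoch of $n_e$ steps. In Theorem 1 with $m\ge2$, or in Theorem 3, take $\eta$ and then $\alpha$ or $\omega_0$ sufficiently small, independently of $\epsilon$ and $\delta$. For small $\delta$ and then small $\epsilon$, the first estimate in (5) holds with $\theta=\delta$, and $\|F(x_t)\|\le C\sqrt\epsilon$, while the iterates remain in $U$. The constants also depend on $n_e$ and on these gains.

Both proofs are in SI Section E.

## Supplementary Information

### A. Filters and the loop across the valley

A subscript $t$ on $J,A,\Pi,u,w$ denotes evaluation at $x_t$. Put
$$v_t=x_{t+1}-x_t,\qquad a_t=F(x_{t+1})-F(x_t),\qquad d_t=w_{t+1}-w_t .$$
For $t<0$ we freeze $x,J,\Pi$ at their initial values and set all other sequences to zero. Let $\Delta=1-q$ and $p=N/N(1)$.

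Near $U$, the maps $J,\Pi,u,\lambda$ have bounded first derivatives, and $\Pi$ has $r-1$ bounded derivatives. By (2),
$$J_tg_t=A_tw_t+J_te_t,\qquad\Pi_tg_t=\epsilon u_t+\Pi_te_t,\qquad d_t=a_t+O(\epsilon\|v_t\|). \tag{A1}$$
By (4), $\|w_0\|\le C\epsilon$.

Constants $C$ depend only on the quantities named in the theorem being proved. Constants in $O(\cdot)$ may also depend on a bootstrap constant $K$. The tolerance $\delta$ is chosen after $K$.

Each proof selects a small rate $\zeta>0$. We set
$$\beta=1-2\zeta,\qquad s_t=\theta+(1-\zeta)^t,\qquad\sigma_t=\|u_t\|+s_t\le M+2 .$$
An *envelope* is a positive sequence with $\varsigma_{t+1}\ge\beta\varsigma_t$. The sequence $s$ is one. Since $u$ is Lipschitz,
$$v_t=O(\tau\sigma_t)\ \text{ and }\ \tau/\zeta\text{ small}\quad\Longrightarrow\quad\sigma_{t+1}\ge\beta\sigma_t. \tag{A2}$$

For a filter $H=\sum_{j\ge0}H_jq^j$, define
$$[H]_0=\sum_j|H_j|\beta^{-j},\qquad[H]_1=\sum_jj|H_j|\beta^{-j}.$$
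The first quantity is submultiplicative, and $[HH']_1\le[H]_1[H']_0+[H]_0[H']_1$. If a sequence is bounded by an envelope $\varsigma$, its image under $H$ is bounded by $[H]_0\varsigma$.

**Lemma 1.** Let $\Gamma=(1-N^{-1})/q$ and $B=\Gamma\Delta$. Suppose that $[B]_0\le\eta b/2$, $\beta\ge1-\eta b/4$ and $|\Gamma_j|\le C\beta^j$. Suppose also that $\|(N^{-1}d)_t+\eta J_tg_t\|\le\varsigma_t$ on $[0,T]$, where $\varsigma$ is an envelope. Then on $[0,T]$,
$$\|w_t\|+\|w_{t+1}\|\le C(\epsilon s_t+\varsigma_t).$$

*Proof.* The sequences $qd$ and $\Delta w$ agree except at time zero, where they equal $0$ and $w_0$. Hence $(N^{-1}d)_t=d_t-(Bw)_t+\Gamma_tw_0$. With (A1), this gives
$$w_{t+1}=(I-\eta A_t)w_t+(Bw)_t+\text{forcing}. \tag{A3}$$
The forcing is bounded by the envelope $\varsigma'=\varsigma+C\epsilon s$, and we may take $\varsigma'_0\ge\|w_0\|$.

Put $C_*=4/(\eta b)$, and note that $\|I-\eta A_t\|\le1-\eta b$. If $\|w_j\|\le C_*\varsigma'_j$ for $j\le t$, then
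$$\|w_{t+1}\|\le\big((1-\eta b/2)C_*+1\big)\varsigma'_t\le\beta C_*\varsigma'_t .$$
Induction finishes the proof. ∎

**Lemma 2.** Suppose that $\tau\le\delta$, $\zeta\ge\tau/(4\delta)$, $[p]_0\le C$ and $[p]_1\le C\delta/\tau$. Let $Y$ satisfy $\epsilon\le CY$ and $Y\le C\min\{\tau,\sqrt\epsilon\}$. Suppose that on $[0,T]$ the sequence $\sigma$ is an envelope and

- (a) $v_t=O(\tau\sigma_t)$;
- (b) $\|w_t\|+\|w_{t+1}\|\le C\epsilon s_t+O(\delta Y\sigma_t)$;
- (c) $\Pi_tv_t=-\eta\,(N(\Pi g))_t+O(\delta\tau\sigma_t)$.

Then (5) holds on $[0,T]$, with a constant that may depend on $K$.

*Proof.* By (a), $u_t-u_{t-j}=O(j\tau\beta^{-j}\sigma_t)$ for $j\le t$. Also $\sum_jp_j=1$ and $\sum_{j>t}|p_j|\le C\beta^t$. Since $\eta N=(\tau/\epsilon)p$, property (c) and (A1) give
$$\Pi_tv_t=-\tau u_t+O\big(\tau(\delta\sigma_t+\theta+\beta^t)\big). \tag{A4}$$
By (a), (b) and (A1),
$$J_tv_t=a_t+O(\|v_t\|^2)=O(\epsilon s_t+\delta\tau\sigma_t). \tag{A5}$$
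The first estimate in (5) follows from $v=\Pi v+J^\top A^{-1}Jv$ and $s_t\le\theta+e^{-\tau t/(4\delta)}$. The second follows from (b). ∎

### B. Proof of Theorem 1

We need a discrete chain rule.

**Lemma 3.** Let $\bar x\in\{x_{t-1},x_t\}$ lie in $U$. Suppose $\|(\Delta^ix)_t\|\le\kappa\omega^i$ for $1\le i\le j$, where $\kappa$ is small and $\omega\le1$. If $\Phi$ has bounded derivatives of orders $1,\dots,j$ near $U$, then $(\Delta^j\Phi(x))_t=O(\kappa\omega^j)$. If $\Phi''$ is also bounded, then
$$(\Delta^j\Phi(x))_t=\Phi'(\bar x)(\Delta^jx)_t+O(\kappa^2\omega^j).$$

*Proof.* Let $\pi$ be the polynomial of degree at most $j$ that interpolates $x$ at the times $t-j,\dots,t$. Newton's formula gives $\pi^{(i)}=O(\kappa\omega^i)$ on $[t-j,t]$ for $i\ge1$, and $\pi^{(j)}=(\Delta^jx)_t$.

The $j$th difference of $\Phi\circ\pi$ is a weighted average of its $j$th derivative over this interval. By Faà di Bruno's formula, that derivative is $\Phi'(\pi)\pi^{(j)}$ plus terms with at least two factors $\pi^{(i)}$ whose orders sum to $j$. Both claims follow. ∎

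Put $D=1-\rho q=\rho\Delta+\omega$ and $E=1-\gamma q$, so that $N=E^kD^{-k}$. The bound on $\epsilon$ gives $\omega\le\alpha$. Choose $\zeta=\omega/4$. Summing geometric series gives
$$[D^{-1}]_0\le\frac2\omega,\quad[D^{-1}]_1\le\frac4{\omega^2},\quad[E^{-1}]_0\le\frac2\alpha,\quad[\Delta D^{-1}]_0,\ [\Delta E^{-1}]_0,\ [DE^{-1}]_0\le3 .$$
Since
$$\Gamma=(\alpha-\omega)E^{-1}\sum_{j<k}(DE^{-1})^j,$$
we have $[\Gamma]_0\le C$ and $[B]_0\le3^m\alpha/2=\eta b/2$. Also $[p]_0\le C$ and $[p]_1\le C/\omega$. Thus the filter hypotheses of Lemmas 1 and 2 hold.

The main idea is to cut the cascade in the middle. Half of the differences then fall on $F$ and half on $\Pi$, as with quasi-derivatives for differential equations with rough coefficients. Let $k_1=\lceil k/2\rceil$ and $k_2=k-k_1$, so that $k_2\le k_1\le r-1$. Define $y$ by the first relation below; the second then follows from (3):
$$D^{k_2}y=-\eta g,\qquad D^{k_1}v=E^ky. \tag{B1}$$
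Set $Y=\delta\omega^{k_1+1}$. As $\epsilon=\delta\omega^m/(\eta\alpha^k)$, we have
$$\epsilon\le\epsilon\omega^{-k_2}\le CY,\qquad Y\le\tau,\qquad Y^2\le C\epsilon .$$

The induction hypothesis is that on $[0,T]$ the iterates lie in $U$, the sequence $\sigma$ is an envelope, and
$$\|y_t\|\le KY\sigma_t. \tag{B2}$$
The estimates in Steps 1–3 hold on $[0,T]$.

**Step 1: the trajectory is smooth.** For $0\le j\le k_1$ we have $\Delta^jv=(\Delta D^{-1})^jD^{j-k_1}E^ky$. Hence
$$(\Delta^jv)_t=O(\delta\omega^{j+1}\sigma_t).$$
This proves (a), and (A2) extends the envelope property to time $T+1$. Applying Lemma 3 to $\Pi$ and to $F$ gives
$$(\Delta^j\Pi)_t=O(\delta\omega^j)\qquad(1\le j\le k_2), \tag{B3}$$
$$(\Delta^ja)_t=J_t(\Delta^jv)_t+O(\delta^2\omega^{j+1}\sigma_t)\qquad(0\le j\le k_1). \tag{B4}$$
Each estimate uses at most $r$ derivatives of $F$.

**Step 2: the component across the valley.** Let $z_t=J_ty_t$. Expanding $D^{k_1}=(\rho\Delta+\omega)^{k_1}$ and using (B4) and (B1), we get
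$$(D^{k_1}a)_t=J_t(E^ky)_t+O(\delta Y\sigma_t).$$
The filters $E^k$ and $D^{k_2}$ are polynomials with bounded coefficients, and $J$ changes by $O(\tau)$ per step. Moving $J$ through them therefore costs $O(\delta Y\sigma)$, which gives
$$z=E^{-k}D^{k_1}a+O(\delta Y\sigma),\qquad D^{k_2}z=-\eta Jg+O(\delta Y\sigma). \tag{B5}$$
Eliminate $z$ and use $d-a=O(\epsilon\tau\sigma)$. The result is $N^{-1}d=-\eta Jg+O(\delta Y\sigma)$, so Lemma 1 yields (b). The first relation in (B5) then gives
$$\|J_ty_t\|\le CY\sigma_t+O(\delta Y\sigma_t). \tag{B6}$$

**Step 3: the component along the valley.** For any matrix sequence $Z$, acting by multiplication, $ZD=DZ-\rho(\Delta Z)q$. Iterating this identity gives
$$\Pi D^{k_2}=\sum_{j=0}^{k_2}\binom{k_2}{j}(-\rho)^jD^{k_2-j}(\Delta^j\Pi)q^j .$$
Apply it to $y$, and then apply $D^{-k_2}$. By (B3), each term with $j\ge1$ is $O(\omega^{-j}\cdot\delta\omega^j\cdot Y\sigma)$. Therefore
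$$\Pi y=-\eta D^{-k_2}(\Pi g)+O(\delta Y\sigma). \tag{B7}$$
Since $\|\Pi_tg_t\|\le\epsilon\sigma_t$, we obtain $\|\Pi_ty_t\|\le CY\sigma_t+O(\delta Y\sigma_t)$.

**Step 4: closing the induction.** Take $\delta$ small in terms of $K$. Then (B6), Step 3 and (b) give
$$\|y_t\|\le CY\sigma_t\quad(t\le T),\qquad\|w_{T+1}\|\le CY\sigma_{T+1},$$
with $C$ independent of $K$. By (2), $\|g_{T+1}\|\le CY\sigma_{T+1}$. The first recursion in (B1) now gives $\|y_{T+1}\|\le C_1Y\sigma_{T+1}$, with $C_1$ independent of $K$. After enlarging $C_1$, the same bound holds at time zero by (4). With $K=C_1$, hypothesis (B2) persists for as long as the iterates remain in $U$.

**Step 5: property (c).** Write $v=Hy$ with $H=D^{-k_1}E^k$. Then $[H]_0\le C\omega^{-k_1}$ and $[H]_1\le C\omega^{-k_1-1}$. Since $\Pi_t-\Pi_{t-j}=O(j\tau)$,
$$\Pi_tv_t-(H(\Pi y))_t=O(\tau[H]_1Y\sigma_t)=O(\delta\tau\sigma_t).$$
Applying $H$ to (B7) proves (c). Lemma 2 completes the proof. ∎

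### C. Proof of Theorem 2

Suppose that a controller $G$ settles in $T$ steps. Define the formal power series $H=\epsilon G/(1+\epsilon G)$ and its step response $\Sigma_t=\sum_{j\le t}H_j$. Note that $H_0=0$. For $i=1,2$, the dynamics give
$$x^{(i)}=x_0^{(i)}-H\Big(x_0^{(i)}+\epsilon^{-1}\big(e^{(i)}-F\,\partial_i\phi\big)\Big), \tag{C1}$$
where the sequence in the outer parentheses starts at time zero.

Take $\phi=0$. With no errors, the first coordinate shows that $3/4\le\Sigma_t\le5/4$ for $t\ge T$. Choosing the signs of $e^{(2)}$ shows that $\sum_j|H_j|\le1/(4\theta)$.

**Part 1.** We first use the second coordinate to keep the iterates apart. Put $z=1-\theta/(4T)$, so that $1-z^T\le\theta/4$. Then
$$H(z)=(1-z)\sum_t\Sigma_tz^t\ge\frac34z^T-\frac{1-z^T}{4\theta}\ge\frac12 .$$
For a large integer $t_1$, let $e_t^{(2)}=-\theta\epsilon z^{t_1-t}$ for $t\le t_1$, and let all other errors vanish. As long as $\partial_2\phi=0$ at the iterates, (C1) determines the second coordinate, and
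$$|x_t^{(2)}-\theta H(z)z^{t_1-t}|\le z^{t_1}/4\qquad(0\le t\le t_1).$$

Let $d=\theta^2/(32T)$ and $I=\{t_1-T,\dots,t_1-1\}$. For $t\in I$, the number $\theta H(z)z^{t_1-t}$ differs from its neighbors by at least $3d$. Hence, for large $t_1$, each $x_t^{(2)}$ with $t\in I$ is more than $2d$ away from every other $x_{t'}^{(2)}$ with $t'\le t_1$.

Fix a smooth function $\chi$ on $\mathbb R^2$ that is supported in the unit disk and equals one near zero. We build $\phi$ in the order of time. When the iterate arrives at $P_t=(x_t^{(1)},x_t^{(2)})$ with $t\in I$, we add the ripple
$$P\longmapsto\varphi\,d^r\,\chi\Big(\frac{P-P_t}{d}\Big)\Big(\pm1+\vartheta_t\frac{P^{(1)}-x_t^{(1)}}{d}\Big),\qquad|\vartheta_t|\le1 .$$
The supports are disjoint, and none contains another iterate up to time $t_1$. Moreover $\partial_2\phi=0$ at all these iterates. The construction is therefore consistent with the past and leaves the second coordinate unchanged. For a small constant $\varphi=\varphi(r)$, the resulting problem belongs to $\mathcal T_r$.

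Choose each sign so that $|F(x_t)|\ge\varphi d^r$. If $\varphi^2d^{2r-1}\ge\epsilon$, we can then choose $\vartheta_t$ so that $F\partial_1\phi=\epsilon$ at $x_t$. By (C1),
$$x_{t_1}^{(1)}=1-\Sigma_{t_1}+\Sigma_T\ge\tfrac12,$$
which contradicts settling. Thus $\varphi^2d^{2r-1}<\epsilon$, which is Part 1.

**Part 2.** Write $G=R/Q$ with coprime polynomials of degree at most $m$, where $Q(0)=1$ and $R(0)=0$. We have seen that $H=\epsilon R/(Q+\epsilon R)$ has summable coefficients. Errors in the third coordinate, with $\phi=0$, show the same for $R/(Q+(1+\epsilon)R)$.

Both denominators are therefore products of $m$ factors $1-z_iq$ with $|z_i|<1$. Their difference is $R$, so the absolute values of the coefficients of $R$ sum to at most $2^{m+1}$. The coefficients of $1/(Q+\epsilon R)$ are dominated by those of $(1-q)^{-m}$. Hence
$$\tfrac34\le\Sigma_T\le\epsilon\,2^{m+1}\binom{T+m-1}{m}\le\epsilon\,2^{m+1}T^m,$$
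which gives Part 2.

**Part 3.** Apply Theorem 1 with $U=\{\|x\|\le2\}$, $b=1$, $L=2$ and $M=3$. On $U$,
$$\|u(x)-x\|\le|Jx|\le|F(x)|+\tfrac1{10}.$$
Summing (5) gives
$$\|x_t\|\le(1-\tau)^t+\tfrac1{10}+C(\sqrt\epsilon+\delta+\theta).$$
Choose $\delta,\theta,\epsilon$ so that the last term is at most $1/10$. The iterates then never leave $U$, and $\|x_t\|\le1/4$ for $t\ge3/\tau$. ∎

### D. Proof of Theorem 3

All constants in this section are independent of $k$. Since $N(1)=\binom{2k}k$, the stated orders of $k$ and $\tau$ follow from the definition of $k$. Put
$$\ell=\lceil16k/\omega\rceil\asymp k^5,\qquad\zeta=1/\ell,\qquad\varrho=1+\omega/2,\qquad W=1/p .$$
Then $\beta\varrho\ge e^{\omega/4}$ and $k^2\ell^3\tau\le C\delta$. For small $\epsilon$, also $\ell\tau\le\delta$ and $e^{-k}\le\delta$.

**Step 1: filter bounds.** Let $\chi_j=(1-\rho_jq)/(1-\gamma_jq)$. On the circle $|q|=\varrho$, a real Möbius map has its largest modulus at $q=\pm\varrho$. This gives
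$$|\chi_j|\le1+k\omega,\qquad|(1-\chi_j)\Delta/q|\le2k\omega .$$
Hence $|N^{-1}|\le2$ and $|\Gamma|\le3$ on this circle, and telescoping gives $|B|\le4k^2\omega$. Parseval's identity and the Cauchy–Schwarz inequality yield
$$[B]_0\le8k^2\sqrt\omega=\eta b/2,\qquad[N^{-1}]_0\le Ck^2 .$$
Cauchy's estimate gives $|\Gamma_j|\le3\beta^j$ and $|W_j|\le2\cdot4^k\varrho^{-j}$.

The coefficients of $p$ are nonnegative, and $p(z)\le(1-(z-1)/\omega)^{-k}$ for $1\le z\le\varrho$. Taking $z=\beta^{-2}$ gives $[p]_0\le C$ and $[p]_1\le C\ell$. Thus the filter hypotheses of Lemmas 1 and 2 hold. Taking $z=\varrho$, and summing the bound on $W_j$, gives
$$\sum_{j>\ell}p_j\beta^{-j}\le2^ke^{-4k},\qquad[W]_0\le\frac{C4^k}{\omega},\qquad\sum_{j>\ell}|W_j|\beta^{-j}\le\frac{C4^ke^{-4k}}{\omega}. \tag{D1}$$

**Step 2: a submultiplicative weight.** We compare $|W|$ with the weight of a Beurling algebra. For $X\ge0$ and $s>0$, let
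$$\psi_X(s)=\frac12\log\frac{1+X^2/s^2}{1+X^2/(k+s)^2},\qquad\Lambda(X)=\int_0^k\psi_X(s)\,ds .$$
Take $X=|1-e^{i\nu}|/\omega$. The identity $|1-\rho e^{i\nu}|^2=(1-\rho)^2+\rho|1-e^{i\nu}|^2$, together with $\prod_j\rho_j\ge\prod_j\gamma_j\ge1/2$, shows that
$$\Big|\log|W(e^{i\nu})|-\sum_{j=1}^k\psi_X(j)\Big|\le C .$$
The function $\psi_X$ is nonincreasing and lies between $0$ and $\log(1+k/s)$. Therefore $0\le\Lambda(X)-\sum_j\psi_X(j)\le\log(2ek)$.

Next, $\Lambda(0)=0$, and
$$\Lambda'(X)=2\arctan(k/X)-\arctan(2k/X)$$
is positive and decreasing. So $\Lambda$ is increasing and subadditive. The weight $\Omega(\nu)=\exp\Lambda(|1-e^{i\nu}|/\omega)$ thus satisfies
$$\Omega(\nu+\nu')\le\Omega(\nu)\Omega(\nu'),\qquad\frac{\Omega(\nu)}{Ck}\le|W(e^{i\nu})|\le C\Omega(\nu). \tag{D2}$$

Let $\|\xi\|_\Omega$ be the norm of $\Omega\hat\xi$ in $L^2(d\nu/2\pi)$, where $\hat\xi$ is the Fourier transform of the sequence $\xi$. By Young's inequality and (D2), every real $j$-linear map $\mathcal L$, applied termwise, satisfies
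$$\|\mathcal L(\xi,\dots,\xi)\|_\Omega\le\|\mathcal L\|\,(2\|\xi\|_\Omega)^j. \tag{D3}$$
The factor 2 accounts for complexification.

**Step 3: a chain rule for $W$.** Assume inductively that on $[0,T]$ the iterates lie in $U$, the sequence $\sigma$ is an envelope, and $\|g_t\|\le K\epsilon\sigma_t$. Since $v=-(\tau/\epsilon)pg$, property (a) holds.

Fix $t\le T$. We replace the trajectory by the part generated by recent gradients. Define
$$\xi_i^0=-\frac\tau\epsilon\sum_{t-2\ell\le j<i}g_j\quad(i\le t+1),\qquad\xi_i^0=0\quad(i>t+1),$$
and put $\xi=p\xi^0$ and $\bar x=x_t-\xi_t$. Since $\beta^{-2\ell}\le C$,
$$\sup_i\|\xi_i\|=O(\ell\tau\sigma_t),\qquad\|\xi\|_\Omega\le Ck\|\xi^0\|_2=O(k\ell^{3/2}\tau\sigma_t).$$

Write $F(\bar x+\xi_i)=F(\bar x)+J(\bar x)\xi_i+\mathcal Q_i$. Summing the Taylor series with (D3) gives, for small $\delta$,
$$\|W\mathcal Q\|_2\le C\|\xi\|_\Omega^2=O(k^2\ell^3\tau^2\sigma_t)=O(\delta\tau\sigma_t).$$
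Let $\tilde a_i=F(\bar x+\xi_{i+1})-F(\bar x+\xi_i)$. As $W\xi=\xi^0$ and $J(\bar x)=J_t+O(\delta)$,
$$(W\tilde a)_t=-\frac\tau\epsilon J_tg_t+O(\delta\tau\sigma_t). \tag{D4}$$

We now compare $\tilde a$ with $a$. For $t-\ell\le i\le t$, the difference $v_i-(\xi_{i+1}-\xi_i)$ involves only coefficients $p_j$ with $j>\ell$. Summing these differences and using (D1) gives
$$a_i-\tilde a_i=O(\ell\,2^ke^{-4k}\tau\sigma_t)$$
on this range. For $i<t-\ell$, both $a_i$ and $\tilde a_i$ are $O(\tau\beta^{i-t}\sigma_t)$. Using (D1) again,
$$(W(a-\tilde a))_t=O(\ell\omega^{-1}8^ke^{-4k}\tau\sigma_t)=O(e^{-k}\tau\sigma_t).$$
Thus (D4) holds with $a$ in place of $\tilde a$. Multiply it by $1/N(1)=\eta\epsilon/\tau$, and note that $N^{-1}(d-a)=O(k^2\epsilon\tau\sigma)$. We obtain
$$N^{-1}d=-\eta Jg+O(\delta\epsilon\sigma)\quad\text{on }[0,T].$$

**Step 4: conclusion.** Lemma 1 gives (b) with $Y=\epsilon$. By (A2) and (2), $\sigma$ is an envelope up to time $T+1$, and
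$$\|g_{T+1}\|\le(C+O(\delta))\,\epsilon\sigma_{T+1}.$$
Choose $K\ge C+1$ large enough to cover time zero, and then choose $\delta$ small. This closes the induction. Finally,
$$\Pi_tv_t+\eta(N(\Pi g))_t=-\frac\tau\epsilon\sum_jp_j(\Pi_t-\Pi_{t-j})g_{t-j}=O(\ell\tau^2\sigma_t),$$
which is (c). Lemma 2 completes the proof. ∎

### E. Proofs of Corollary 1 and Proposition 1

**Corollary 1.** By (5), the iterates form an Euler scheme for $\dot X=-u(X)$ with step $\tau\le\delta$. Its perturbations up to time $S/\tau$ sum to at most $C(S+1)(\delta+\theta)$. The discrete Gronwall inequality proves Part 1, and also keeps the iterates in $U$.

For Part 2, recall that $u=\nabla h-J^\top\lambda$. For $\xi\in\ker J$,
$$\langle\xi,u'\xi\rangle=\langle\xi,Z\xi\rangle,\qquad Z=\nabla^2h-\sum_i\lambda_i\nabla^2F_i .$$
At $x^\star$ this form is the Riemannian Hessian. By continuity, there is a ball $\mathcal B\subset U$ around $x^\star$ such that $\langle\xi,u'(x')\xi\rangle\ge\frac34\mu\|\xi\|^2$ whenever $x,x'$ lie in the doubled ball and $\xi\in\ker J(x)$. While $x_t\in\mathcal B$, estimate (5) gives, for small $\delta$,
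$$\|u_{t+1}\|\le\big(1-\tfrac23\mu\tau\big)\|u_t\|+C\tau e^{-\tau t/(4\delta)} .$$
Consequently, from a time $t_0$ until the first exit from $\mathcal B$,
$$\|u_t\|\le C(\|u_{t_0}\|+\delta)e^{-\mu\tau(t-t_0)/2},$$
and the path has length at most $C_\mu(\|u_{t_0}\|+\delta)$.

Choose $S$ large and then $\delta$ small, and put $t_0=\lfloor S/\tau\rfloor$. By Part 1, both $\|x_{t_0}-x^\star\|$ and this length are smaller than half the radius of $\mathcal B$. So no exit occurs, and summing (5) shows that the iterates converge at the stated rate.

At the limit, $u=0$, and $w=0$ by (5). Hence $\nabla f=0$ and $\nabla^2f=J^\top J+\epsilon Z$. This matrix is positive definite for small $\epsilon$, because $Z$ is bounded and uniformly positive on $\ker J$. ∎

**Proposition 1.** Run the preceding proofs with $s_t=1+(1-\zeta)^t$. The mini-batch gradient satisfies
$$J_tg_t=A_tS_tw_t+O(\epsilon),\qquad\Pi_tg_t=\epsilon u_t,\qquad\|g_t\|\le C(\|w_t\|+\epsilon),$$
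with constants independent of $K$. The only argument that changes is Lemma 1, where the matrix in (A3) becomes $I-\eta A_tS_t$.

By property (a), the product of these matrices over one epoch is $I-\eta n_eA_t+O(\eta^2)+O(\eta\tau)$. The first error constant depends only on $L$ and $n_e$. Fix $\eta$ small. For small $\delta$, every complete epoch then contracts by $1-\eta n_eb/2$, so products over $j$ consecutive steps have norm at most $C(1-\eta b/2)^j$.

As $\beta\ge1-\eta b/4$, variation of constants in (A3) gives
$$\max_{t\le T}\frac{\|w_t\|}{\varsigma'_t}\le C_2\Big(1+[B]_0\max_{t\le T}\frac{\|w_t\|}{\varsigma'_t}\Big),$$
where $C_2$ depends only on $\eta,b,L,n_e$. Choose $\alpha$ or $\omega_0$ so that $C_2[B]_0\le1/2$. One more application of (A3) bounds $w_{T+1}$. Thus Lemma 1 remains valid, and so do (a)–(c).

In (A4) the term $\theta$ is absent, because $\Pi_tg_t=\epsilon u_t$ exactly. In (A5) we have $\epsilon s_t=O(\delta\tau)$ for small $\epsilon$, because $\epsilon/\tau\to0$. This proves the first estimate in (5) with $\theta=\delta$. The bound on $F=w-\epsilon\lambda$ follows from (b). ∎
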